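\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{An upper bound on the relative entropy of noisy quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\omega$ be a state of $n$ qudits of dimension $d$ and a reference system. Rotate the qudits by independent random unitaries, and pass each of them through an arbitrary quantum channel. We bound the expected relative entropy between the output and its mean by the average R\'enyi $2$-divergence of the marginals of $\omega$ on random sets of about $\lambda n$ qudits. Here $\lambda$ is the normalized mutual information of the channel at the maximally mixed input, plus a correction of order $\ln\ln d/\ln d$. The bound has no additive error, and the order of the correction is optimal.

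As an application, take any family of quantum codes that achieves erasure capacity without degeneracy. After random one-qudit rotations, it has vanishing error on every memoryless channel whose coherent information at the maximally mixed input exceeds the rate by $2\ln\ln d+O(1)$ nats. In particular, $m$ interleaved quantum Reed--Muller codes, followed by random $m$-qubit Clifford gates, come within $O(\ln m/m)$ of this coherent information on every qubit channel. We obtain a similar result for one-way entanglement distillation.
\end{abstract}

\section{Introduction}

We study how much of the behavior of a code under general noise is determined by its behavior under random erasures.

For $0\le\lambda\le1$, write $T\sim\lambda$ for a subset of $[n]$ that contains each index independently with probability $\lambda$. Samorodnitsky \cite{Sam1,Sam2} proved that a nonnegative function $f$ on the boolean cube and its noisy version $f_\epsilon$ satisfy
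\begin{equation}\label{eq:sam}
\ln\|f_\epsilon\|_p\ \le\ \E_{T\sim\lambda}\ln\|\mathbb{E}(f|T)\|_p
\end{equation}
for $p>1$ and an explicit $\lambda=\lambda(p,\epsilon)$. It follows that linear codes which correct erasures also correct errors \cite{HSS,AHO}.

These reductions lose a constant in the rate. Hassani, Kudekar, Mondelli and Urbanke \cite{HKMU} recently found the exact loss for binary linear codes. Achieving erasure capacity at rate $r$ guarantees decoding on a symmetric channel precisely when its Bhattacharyya parameter $Z$ is below $1-r$. In general this is short of Shannon capacity. Over a field of size $q$, the condition of Abawonse, H\k{a}z{\l}a and O'Donnell \cite{AHO} is $Z<(q^{1-r}-1)/(q-1)$, which becomes more restrictive as $q$ grows.

The quantum counterpart of an inequality like (\ref{eq:sam}) is a \emph{decoupling theorem}. Such a theorem says that the environment of a channel is nearly independent of a reference system, and coding theorems follow from it \cite{HHWY,DBWR}. Decoupling is usually achieved by a random unitary or a random circuit \cite{BF} acting on all the qudits together. There are also versions for products of random unitaries, in which the bound is a sum over all subsets of the factors \cite{CW}. These are suited to a fixed number of factors of growing dimension.

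Here the local dimension is fixed and the number of factors is arbitrary. We show that, after random rotations of single qudits, every kind of memoryless noise can be compared with erasures \emph{of almost the same entropy}.

We need some notation. All spaces are finite-dimensional, logarithms are natural, and inverses are taken on supports. We write $H$ for the von Neumann entropy, and
\[
D(\sigma\|\eta)=\Tr\sigma(\ln\sigma-\ln\eta),\qquad
D_2(\sigma\|\eta)=\ln\Tr\big(\eta^{-1/4}\sigma\eta^{-1/4}\big)^2 .
\]
Standard facts about these quantities can be found in \cite{Tom}.

Let $A=\mathbb C^d$, $d\ge2$, and let $\pi=\one/d$. A state $\tau$ on $AE$ defines a completely positive map from $A$ to $E$,
\[
\M_\tau(X)=d\,\Tr_A\big[(X^{\mathsf T}\otimes\one)\tau\big].
\]
This map is a channel exactly when $\tau_A=\pi$, and every channel arises in this way from its Choi state. Put
\[
I(\tau)=D(\tau\|\pi\otimes\tau_E)=\ln d-H(A|E)_\tau\ \in\ [0,\,2\ln d].
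\]
For a channel, this is the mutual information at the maximally mixed input.

Let $\omega$ be a state on $A_1\cdots A_nR$, where the $A_i$ are copies of $A$ and $R$ is a reference system. For $T\subseteq[n]$, let $\omega_{TR}$ be its marginal on $R$ and the qudits in $T$, and let $\pi_T$ be the maximally mixed state of those qudits.

Throughout, $U=U_1\otimes\cdots\otimes U_n$, where the $U_i$ are drawn independently from a unitary $2$-design. One may use the Haar measure or, if $d=2^m$, the Clifford group \cite{DCEL}. The noisy version of $\omega$ is
\[
\sigma_U=\big(\M_\tau^{\otimes n}\otimes\mathrm{id}_R\big)\big(U\omega U^\dagger\big),
\qquad\text{and}\qquad \E_U\sigma_U=\tau_E^{\otimes n}\otimes\omega_R .
\]
Finally, let
\[
\Delta(d)=2\ln(2\ln d+5)+5 .
\]

\begin{theorem}\label{thm:main}
For all $n$ and all states $\omega$ and $\tau$ as above,
\begin{equation}\label{eq:main}
\E_U\, D\big(\sigma_U\,\big\|\,\tau_E^{\otimes n}\otimes\omega_R\big)
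\ \le\ \E_{T\sim\lambda} D_2\big(\omega_{TR}\,\big\|\,\pi_T\otimes\omega_R\big),
\end{equation}
where
\begin{equation}\label{eq:lambda}
\lambda=\min\left\{1,\ \frac{I(\tau)+\Delta(d)}{2\ln d}\right\}.
\end{equation}
\end{theorem}

To interpret (\ref{eq:lambda}), consider the channel that delivers its input with probability $\lambda_0$ and otherwise outputs a flag. It has $I(\tau)=\lambda_0\cdot2\ln d$, and for it the left side of (\ref{eq:main}) equals $\E_{T\sim\lambda_0}D(\omega_{TR}\|\pi_T\otimes\omega_R)$. On stabilizer states, $D$ and $D_2$ agree in this expression. So, for large $d$, handing over random qudits is nearly the hardest channel to decouple among all channels with the same mutual information. Nothing is assumed about the symmetry of the channel or the dimension of $E$.

\begin{remark}
A direct second moment computation gives (\ref{eq:main}) with $D_2(\tau\|\pi\otimes\tau_E)/(2\ln d)$ in place of $\lambda$. This can be useless. For the environment of a depolarizing channel with a fixed positive error rate, the ratio tends to $1$ with $d$.

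The usual remedy is to smooth $\tau$. That introduces an additive error, which accumulates over the $n$ sites. We instead condition on the eigenvalues of $\tau_E$ at each site, so that the site acquires its own erasure probability. Small eigenvalues give ``probabilities'' greater than $1$. We reduce them by a weight, which plays the role of a mismatched decoding metric, and remove the remaining excess by conditioning on slightly less.
\end{remark}

If an additive error is allowed, then for channels we may use relative entropy on both sides.

\begin{theorem}\label{thm:additive}
Suppose that $\M_\tau$ is a channel, and let $\lambda_0=I(\tau)/(2\ln d)$. For every state $\omega$,
\[
\E_U\, D\big(\sigma_U\,\big\|\,\tau_E^{\otimes n}\otimes\omega_R\big)
\ \le\ \E_{T\sim\lambda_0} D\big(\omega_{TR}\,\big\|\,\pi_T\otimes\omega_R\big)+n\,\Delta(d).
\]
\end{theorem}

Neither the correction $\Delta(d)$ nor the R\'enyi divergence can be dropped from Theorem~\ref{thm:main}.

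\begin{proposition}\label{prop:sharp}\hfill
\begin{enumerate}
\item If Theorem~\ref{thm:main} holds with a function $\Delta'(d)$ in place of $\Delta(d)$, then $\Delta'(d)\ge(1-o(1))\ln\ln d$ as $d\to\infty$.
\item For every $d$ there are channels with arbitrarily small $I(\tau)$ for which (\ref{eq:main}), with $D$ in place of $D_2$, fails for every $\lambda<1$ and a suitable $\omega$.
\end{enumerate}
\end{proposition}

\subsection{Applications}

Let $\N$ be a channel from $A$ to $B$. Let $\tau$ be the Choi state of its complementary channel, whose output $E$ is the environment. The coherent information of $\N$ at the maximally mixed input is
\[
I_c(\N)=H(\N(\pi))-H(\tau_E)=\ln d-I(\tau).
\]
This is the rate given by the random coding theorem for that input \cite{HHWY}. For a Pauli channel it is the hashing bound.

A \emph{code} is a subspace $\C\subseteq A^{\otimes n}$, and its rate is $\frac1n\log_d\dim\C$. We take $\omega$ to be the maximally entangled state of $\C$ and $R$. The erasure of $T$ is correctable when $\omega_{TR}=\omega_T\otimes\omega_R$. Call $T$ \emph{pure} if it is correctable without degeneracy, that is, if
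\[
\omega_{TR}=\pi_T\otimes\omega_R .
\]
For a stabilizer code, this means that no nonidentity Pauli operator supported in $T$ commutes with the stabilizer.

Let $F(\C,\N)$ be the entanglement fidelity of $\C$ on $\N^{\otimes n}$ under optimal decoding. The rotated code $U\C$ has the same rate, distance and pure sets as $\C$.

\begin{proposition}\label{prop:code}
Let $\lambda=\frac12-\frac{I_c(\N)-\Delta(d)}{2\ln d}$, $0<\epsilon\le1-\lambda$ and $0<\delta<1$. If $T\sim\lambda+\epsilon$ is pure for $\C$ with probability at least $1-\delta$, then
\[
\E_U F(U\C,\N)\ \ge\ 1-\frac{\delta\ln d}{2\epsilon(1-\delta)} .
\]
\end{proposition}

The bound involves neither the length nor the distance of the code.

\subsubsection{Codes achieving capacity for the quantum erasure channel}

Fix $d$. A family of codes whose rates tend to $r\in(0,1)$ \emph{achieves erasure capacity} if its fidelity tends to $1$ at every erasure probability $\lambda<(1-r)/2$ \cite{BDS}. It does so \emph{without degeneracy} if, for every such $\lambda$, the set $T\sim\lambda$ is pure with probability tending to $1$.

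The coherent information that $U\C$ carries through $\N^{\otimes n}$ is $\ln\dim\C-I(R;E^n)$, where the mutual information is computed in $\sigma_U$. Thus $I(R;E^n)$ is the amount lost to the environment.

\begin{corollary}\label{cor:capacity}
Let $\{\C_n\}$ achieve erasure capacity at rate $r$, and let $\N$ be any channel with input $A$.
\begin{enumerate}
\item If the family achieves erasure capacity without degeneracy and $I_c(\N)>r\ln d+\Delta(d)$, then $\E_UF(U\C_n,\N)\to1$.
\item If the $\C_n$ are stabilizer codes, possibly degenerate, and $I_c(\N)\ge r\ln d+\Delta(d)$, then $\E_UI(R;E^n)=o(n)$.
\item For arbitrary codes, if $I_c(\N)\ge r\ln d$, then $\E_UI(R;E^n)\le(\Delta(d)+o(1))\,n$.
\end{enumerate}
\end{corollary}

The distribution of $U\C_n$ does not depend on the channel, and the loss in rate, $\Delta(d)/\ln d$, vanishes as $d$ grows. Random rate-one transformations of symbols go back to Thommesen \cite{Tho}. Rudra and Uurtamo \cite{RU} showed that classical codes over large alphabets correct random errors almost up to their distance. Both of these works start from a code of large minimum distance, which we do not need.

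\subsubsection{Quantum Reed--Muller codes}

Any qubit code gives a code with large local dimension. Take $m$ copies of it, and regard the $m$ qubits in position $i$ as one qudit of dimension $2^m$.

Fix $r\in(0,1)$. Let $Q_n$ be the CSS codes built from binary Reed--Muller codes whose rates tend to $(1+r)/2$. They have limiting rate $r$ and achieve erasure capacity \cite{KKMPSU,KCP}. Let $Q_{n,m}$ be the random stabilizer code obtained from $m$ copies of $Q_n$ by applying an independent uniform $m$-qubit Clifford gate in each position.

\begin{corollary}\label{cor:RM}
For fixed $m$, the expected fidelity of $Q_{n,m}$ tends to $1$ on every memoryless qubit channel $\N$ with
\[
\frac{I_c(\N)}{\ln2}\ >\ r+\frac{\Delta(2^m)}{m\ln2}\ =\ r+O\Big(\frac{\ln m}{m}\Big).
\]
If $m=m(n)$ tends to infinity slowly enough, the same holds on every qubit channel with $I_c(\N)>r\ln2$.
\end{corollary}

\subsubsection{Entanglement distillation}

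Theorem~\ref{thm:main} does not require $\tau_A=\pi$, so it also applies to sources. Suppose that Alice and Bob share $n$ copies of an arbitrary state $\rho_{AB}$, and fix a stabilizer code $\C$. Alice rotates her qudits by $U$, measures the syndrome of $\C$, and sends $U$ and the syndrome to Bob. She keeps the logical qudits.

\begin{corollary}\label{cor:distill}
Suppose that $\C$ satisfies the assumptions of Proposition~\ref{prop:code} with $H(B)_\rho-H(AB)_\rho$ in place of $I_c(\N)$. Then Bob has a local operation after which the two parties share a maximally entangled state of dimension $\dim\C$, with average fidelity at least $1-\frac{\delta\ln d}{2\epsilon(1-\delta)}$.
\end{corollary}

Thus stabilizer codes that achieve erasure capacity without degeneracy come within $\Delta(d)$ of the hashing rate of Devetak and Winter \cite{DW}.

All these applications use the random rotations, and they are informative only when $d$ is large enough. We make no claim about the efficiency of decoding.

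Section~\ref{sec:main} proves Theorem~\ref{thm:main}. The other statements are proved in Section~\ref{sec:rest}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Put $q=d^2$ and $\ell=\ln q>1$. We shall often use that, for a positive semidefinite $X$ on $A$ and any other system,
\begin{equation}\label{eq:basic}
X\le d\,\one\otimes\Tr_AX,\qquad\text{and hence}\qquad X\,(\one\otimes\Tr_AX)^{-1}X\le d\,X .
\end{equation}
The first inequality holds because $\pi\otimes\Tr_AX$ is the average of the $d^2$ conjugates of $X$ by Weyl operators. The second follows because $X^{1/2}Y^{-1}X^{1/2}$ and $Y^{-1/2}XY^{-1/2}$ have the same norm. From now on we omit identity tensor factors.

Choose Hermitian operators $P_0=\one,P_1,\dots,P_{q-1}$ on $A$ with $\Tr P_aP_b=d\,\delta_{ab}$. For $a\in\{0,\dots,q-1\}^n$, let $P_a=\bigotimes_iP_{a_i}$ and $\supp a=\{i:a_i\ne0\}$. Expand
\[
\omega=d^{-n}\sum_aP_a\otimes\omega_a .
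\]
The $\omega_a$ are Hermitian and $\omega_0=\omega_R$. Define the multi-affine polynomial
\[
N(\kappa_1,\dots,\kappa_n)=\sum_a\Tr\big(\omega_R^{-1/4}\omega_a\,\omega_R^{-1/4}\big)^2\prod_{i\in\supp a}\kappa_i .
\]
It has nonnegative coefficients and constant term $1$. It is a version of the quantum weight enumerator \cite{Rains}. With $\tilde\omega=\omega_R^{-1/4}\omega\,\omega_R^{-1/4}$, orthogonality of the $P_a$ gives
\begin{equation}\label{eq:vertex}
N(1_T)=d^{|T|}\Tr\tilde\omega_{TR}^2=\exp f(T),\qquad\text{where}\quad f(T)=D_2(\omega_{TR}\|\pi_T\otimes\omega_R).
\end{equation}

The proof has three parts. The first is Samorodnitsky's argument, applied to $N$. Compare \cite[Proposition 1.3]{Sam2} and \cite{AHO}.

\begin{lemma}\label{lem:sam}
For $i\notin T$ we have $0\le f(T\cup\{i\})-f(T)\le\ell$. For $\kappa\in[0,1]^n$,
\[
\ln N(\kappa)\le\E f(T),
\]
where $T$ contains each $i$ independently with probability $t_i=\frac1\ell\ln(1+(q-1)\kappa_i)$.
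\end{lemma}

\begin{proof}
The increments are nonnegative because the coefficients of $N$ are. By (\ref{eq:basic}), $\Tr X^2\le d\Tr(\Tr_AX)^2$ for $X\ge0$. So (\ref{eq:vertex}) gives $N(1_{T\cup\{i\}})\le qN(1_T)$.

For $0\le\kappa\le1$, the function $v\mapsto\ln(1-\kappa+\kappa e^v)$ is convex and vanishes at $0$. Comparing it with its chord on $[0,\ell]$ gives
\begin{equation}\label{eq:chord}
\ln\big(1+\kappa(x-1)\big)\le\frac{\ln(1+(q-1)\kappa)}{\ell}\,\ln x\qquad(1\le x\le q).
\end{equation}
Fix all variables except $\kappa_i$ in $[0,1]$, and let $N_0,N_1$ be the values of $N$ at $\kappa_i=0,1$. By multi-affinity and the first claim, $1\le N_1/N_0\le q$. Now (\ref{eq:chord}) gives
\[
\ln N(\kappa)\le(1-t_i)\ln N_0+t_i\ln N_1 .
\]
Apply this to each variable in turn.
\end{proof}

The second part bounds the left side of (\ref{eq:main}) by the value of $\ln N$ at a random point. We restrict $E$ to the support of $\tau_E$. A \emph{weight} for $\tau$ consists of an eigenbasis $\{\ket y\}$ of $\tau_E$, with eigenvalues $p_y>0$, and an operator $W=\sum_yw_y\ket y\bra y$ with all $w_y>0$. With it we associate the random variable $\xi$ that takes the value
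\begin{equation}\label{eq:xi}
\xi(y)=\frac{d\,\bra y\Tr_A(\tau W\tau)\ket y}{w_y\,p_y^2}
\end{equation}
with probability $p_y$.

\begin{proposition}\label{prop:quench}
For every weight we have $\xi\ge1$. If $\xi_1,\dots,\xi_n$ are independent copies of $\xi$, then
\[
\E_U D\big(\sigma_U\|\tau_E^{\otimes n}\otimes\omega_R\big)\ \le\ \E\,\ln N\Big(\frac{\xi_1-1}{q-1},\dots,\frac{\xi_n-1}{q-1}\Big).
\]
\end{proposition}

We cannot yet apply Lemma~\ref{lem:sam}, since $\xi$ may exceed $q$. The third part, a statement about one site, deals with this. An \emph{extension} of $\tau$ is a state $\tau'$ on $AEJ$ with $\Tr_J\tau'=\tau$. For an extension, $EJ$ plays the role of $E$.

\begin{proposition}\label{prop:site}
Let $\lambda$ be given by (\ref{eq:lambda}). There are an extension of $\tau$, a weight for it, and a random variable $G$, jointly distributed with the associated $\xi$, such that $\bar\xi=\mathbb E(\xi\,|\,G)$ satisfies
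\[
\bar\xi\le q\qquad\text{and}\qquad \E\ln\bar\xi\le\lambda\ell .
\]
\end{proposition}

We first deduce the theorem from these statements. By data processing, passing to an extension of $\tau$ can only increase the left side of (\ref{eq:main}). So we may use the extension and weight of Proposition~\ref{prop:site}.

Let $(\xi_i,G_i)$ be independent copies of $(\xi,G)$. Given $G_1,\dots,G_n$, the $\xi_i$ are still independent. Since $N$ is multi-affine, Jensen's inequality gives
\[
\E\,\ln N\Big(\frac{\xi_1-1}{q-1},\dots,\frac{\xi_n-1}{q-1}\Big)\ \le\ \E\,\ln N\Big(\frac{\bar\xi_1-1}{q-1},\dots,\frac{\bar\xi_n-1}{q-1}\Big).
\]
The arguments on the right lie in $[0,1]$. By Lemma~\ref{lem:sam}, the right side is at most $\E f(T)$, where, given the $G_i$, the set $T$ contains $i$ with probability $\frac1\ell\ln\bar\xi_i$. Unconditionally, $T$ contains each index independently with probability $\frac1\ell\E\ln\bar\xi\le\lambda$. As $f$ is increasing, Proposition~\ref{prop:quench} now gives (\ref{eq:main}). \qed

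\subsection{Proof of Proposition~\ref{prop:quench}}

We begin with a weighted second moment bound for relative entropy.

\begin{lemma}\label{lem:entropy}
Let $\sigma\ge0$. Let $\eta$ and $V$ be positive definite and diagonal in an orthonormal basis $\{\ket x\}$, with entries $\eta_x$ and $v_x$. Then
\[
D(\sigma\|\eta)\le\sum_x\sigma_{xx}\ln\frac{b_x}{\sigma_{xx}},\qquad\text{where}\quad b_x=\frac{(\sigma V\sigma)_{xx}}{v_x\eta_x}.
\]
Terms with $\sigma_{xx}=0$ are read as $0$.
\end{lemma}

\begin{proof}
We may assume $\sigma>0$, by replacing it with $\sigma+\epsilon\one$ and letting $\epsilon\to0$. The inequality of Hiai and Petz \cite{HP} between the Umegaki and Belavkin--Staszewski relative entropies, applied to $\sigma$ and $V^{-1}$, says that
\[
\Tr\sigma(\ln\sigma+\ln V)\le\Tr\sigma\ln Y,\qquad\text{where}\quad Y=\sigma^{1/2}V\sigma^{1/2}.
\]
Let $\ket{\phi_x}=\sigma^{1/2}\ket x$, so that $\langle\phi_x|\phi_x\rangle=\sigma_{xx}$. Jensen's inequality for the spectral measure of $Y$ gives
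\[
\Tr\sigma\ln Y=\sum_x\bra{\phi_x}\ln Y\ket{\phi_x}\le\sum_x\sigma_{xx}\ln\frac{(\sigma V\sigma)_{xx}}{\sigma_{xx}} .
\]
Subtract $\Tr\sigma(\ln V+\ln\eta)=\sum_x\sigma_{xx}\ln(v_x\eta_x)$.
\end{proof}

Next we compute the second moment. Write $\hat\tau=\M_\tau/d$. Then $\hat\tau(\one)=\tau_E$, and
\[
\sigma_U=\sum_a\Big(\bigotimes_i\hat\tau(U_iP_{a_i}U_i^\dagger)\Big)\otimes\omega_a .
\]
For single indices $b,b'\ge1$, the $2$-design property gives
\[
\E\, U_iP_bU_i^\dagger=0,\qquad
\E\,\big(U_iP_bU_i^\dagger\otimes U_iP_{b'}U_i^\dagger\big)=\frac{\delta_{bb'}}{q-1}\sum_{c\ge1}P_c\otimes P_c .
\]
Since $\tau=\frac1d\sum_{c\ge0}P_c^{\mathsf T}\otimes\hat\tau(P_c)$, we also have
\[
\sum_{c\ge0}\hat\tau(P_c)\,W\,\hat\tau(P_c)=d\Tr_A(\tau W\tau).
\]
The term $c=0$ has diagonal entries $w_yp_y^2$. Therefore
\[
\frac1{q-1}\sum_{c\ge1}\bra y\hat\tau(P_c)\,W\,\hat\tau(P_c)\ket y=w_yp_y^2\,\kappa(y),\qquad\text{where}\quad\kappa(y)=\frac{\xi(y)-1}{q-1}.
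\]
The operators $\hat\tau(P_c)$ are Hermitian, so the left side is nonnegative. This proves $\xi\ge1$.

Let $\{\ket s\}$ be an eigenbasis of the support of $\omega_R$, with eigenvalues $\rho_s$. For $\mathbf y=(y_1,\dots,y_n)$, write $p_{\mathbf y}=\prod_i p_{y_i}$ and $w_{\mathbf y}=\prod_i w_{y_i}$. In the expansion of a product of two copies of $\sigma_U$, the terms with $a\ne a'$ average to zero. Hence, for any operator $S$ on $R$,
\begin{equation}\label{eq:moment}
\E_U\bra{\mathbf y,s}\,\sigma_U\,(W^{\otimes n}\otimes S)\,\sigma_U\,\ket{\mathbf y,s}
=w_{\mathbf y}\,p_{\mathbf y}^2\sum_a\bra s\omega_aS\omega_a\ket s\prod_{i\in\supp a}\kappa(y_i).
\end{equation}

Apply Lemma~\ref{lem:entropy} to $\sigma_U$, with $x=(\mathbf y,s)$,
\[
\eta=\tau_E^{\otimes n}\otimes\omega_R,\qquad V=W^{\otimes n}\otimes\omega_R^{-1/2}.
\]
Then $v_x\eta_x=w_{\mathbf y}p_{\mathbf y}\rho_s^{1/2}$. For each fixed $\mathbf y$, the formula for $\E_U\sigma_U$ and (\ref{eq:moment}) give
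\[
\E_U\sum_s(\sigma_U)_{xx}=p_{\mathbf y},\qquad
\E_U\sum_sb_x=p_{\mathbf y}\,N\big(\kappa(y_1),\dots,\kappa(y_n)\big).
\]
Use the log-sum inequality over $U$ and $s$, separately for each $\mathbf y$. This yields
\[
\E_UD(\sigma_U\|\eta)\le\sum_{\mathbf y}p_{\mathbf y}\ln N\big(\kappa(y_1),\dots,\kappa(y_n)\big),
\]
as claimed. \qed

\subsection{Proof of Proposition~\ref{prop:site}}

We first give the environment the approximate eigenvalue of $\tau$. This is the standard device of slicing the spectrum. The point is that its cost does not depend on $\dim E$. Put
\[
c_0=2+\ln(\ell+5).
\]

\begin{lemma}\label{lem:slice}
There are an extension $\tau'$ of $\tau$ and a positive operator $\beta$ on $J$, commuting with $\tau'$, such that $\tau'\le\beta$ and the following holds. Let $\{\ket y\}$ be a common eigenbasis of $\tau'_{EJ}$ and $\beta$ on the support of $\tau'_{EJ}$, with eigenvalues $p_y$ and $\beta_y$. Put $u(y)=d\beta_y/p_y$. Then
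\[
\sum_yp_y\ln u(y)\le I(\tau)+c_0 .
\]
\end{lemma}

\begin{proof}
Write $\tau=\sum_k\nu_k\ket{\psi_k}\bra{\psi_k}$ with $\nu_k>0$ and orthonormal $\psi_k$. Put $j(k)=\lfloor-\ln\nu_k\rfloor$, and define
\[
\tau'=\sum_k\nu_k\ket{\psi_k}\bra{\psi_k}\otimes\ket{j(k)}\bra{j(k)},\qquad \beta=\sum_je^{-j}\ket j\bra j .
\]
Then $\tau'\le\beta$ and $\Tr\tau'\ln\beta\le1-H(AE)$. Consequently
\[
\sum_yp_y\ln u(y)\le\ln d+1-H(AE)+H(EJ)=I(\tau)+1+H(J|E).
\]

To bound $H(J|E)$, measure $E$ in an eigenbasis $\{\ket z\}$ of $\tau_E$, with eigenvalues $\mu_z$. The pair $(k,z)$ has probability $\nu_k\bra{\psi_k}(\one\otimes\ket z\bra z)\ket{\psi_k}$. Using (\ref{eq:basic}) for the first bound,
\[
\E\frac{\nu_k}{\mu_z}=\Tr\tau\tau_E^{-1}\tau\le d,\qquad
\E\frac{\mu_z}{\nu_k}=\sum_k\bra{\psi_k}\one\otimes\tau_E\ket{\psi_k}\le d .
\]
By Jensen's inequality, $\E|\ln(\nu_k/\mu_z)|\le\ln(2d)$. So the integer $L=j(k)-\lfloor-\ln\mu_z\rfloor$ satisfies $\E|L|\le M$, where $M=1+\ln(2d)$.

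Compare the law of $L$ with the distribution on $\mathbb Z$ proportional to $e^{-|x|/M}$, whose normalizing constant is at most $1+2M$. This gives
\[
H(L)\le1+\ln(1+2M)\le1+\ln(\ell+5).
\]
Finally, data processing gives $H(J|E)\le H(J|z)\le H(L)$.
\end{proof}

We now construct the weight.

\subsubsection{The case $\lambda=1$}

Take $\tau$ itself and $W=\tau_E^{-1}$. By (\ref{eq:basic}) and (\ref{eq:xi}), $\xi\le q$. So $G=\xi$ has the required properties.

\subsubsection{The case $\lambda<1$}

Take the extension from Lemma~\ref{lem:slice} and the weight
\[
W=\one+\frac{2\ell}{d}\,\beta\,(\tau'_{EJ})^{-1},\qquad\text{so that}\qquad w_y=1+\frac{2\ell\,u(y)}{q}.
\]
Since $\beta$ commutes with $\tau'$, the bound $\tau'\le\beta$ and (\ref{eq:basic}) give $\tau'W\tau'\le(1+2\ell)\beta\tau'$. Hence
\[
\xi(y)\le\frac{(1+2\ell)\,u(y)}{1+2\ell\,u(y)/q}.
\]
This implies both
\begin{equation}\label{eq:two}
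\xi\le q+\frac q{2\ell}\qquad\text{and}\qquad
\E\ln\xi\le I(\tau)+c_0+\ln(1+2\ell)\le\lambda\ell-1-\ln2 .
\end{equation}
The last step uses $\lambda\ell=I(\tau)+\Delta(d)$ and
\[
c_0+\ln(1+2\ell)+1+\ln2\le3+2\ln2+2\ln(\ell+5)\le\Delta(d).
\]

We claim that $\Pr\{\xi\le q/2\}\ge1/\ell$. Otherwise, since $\xi\ge1$, we would have
\[
\E\ln\xi\ge(1-1/\ell)(\ell-\ln2)>\ell-1-\ln2,
\]
contradicting (\ref{eq:two}).

Using extra randomness, choose an event $\Omega_0\subseteq\{\xi\le q/2\}$ of probability exactly $1/\ell$. Let $\Omega=\Omega_0\cup\{\xi>q/2\}$. Let $G$ equal a fixed symbol $*$ on $\Omega$, and let $G=\xi$ outside $\Omega$. By (\ref{eq:two}),
\[
\E\big[(\xi-q)1_\Omega\big]\le\frac q{2\ell}-\frac q2\cdot\frac1\ell=0 .
\]
So $\bar\xi\le q$ on $\Omega$. Outside $\Omega$ we have $\bar\xi=\xi\le q/2$. It follows that, everywhere,
\[
\ln\bar\xi\le\ln\xi+\ln2+\ell\cdot1_{\Omega_0}.
\]
Taking expectations and using (\ref{eq:two}) gives $\E\ln\bar\xi\le\lambda\ell$. \qed

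\section{Remaining proofs}\label{sec:rest}

\subsubsection*{Proof of Theorem~\ref{thm:additive}}

First let $n=1$, and write $I(\omega)=D(\omega\|\pi\otimes\omega_R)$. The claim is then
\begin{equation}\label{eq:product}
\E_UD(\sigma_U\|\tau_E\otimes\omega_R)\le\frac{I(\tau)I(\omega)}{\ell}+\Delta(d).
\end{equation}
Replace both $\tau$ and $\omega$ by their extensions from Lemma~\ref{lem:slice}. This can only increase the left side. Let $\xi$ and $\zeta$ be the variables (\ref{eq:xi}) of these extensions for $W=\one$, taken to be independent. By (\ref{eq:basic}), $\E\xi\le q$. Also $\xi(y)\le u(y)$, so $\E\ln\xi\le I(\tau)+c_0$. The corresponding bounds hold for $\zeta$.

Apply Lemma~\ref{lem:entropy} with $V=\one$, and use the log-sum inequality over $U$ only. We have $\sum_a\bra s\omega_a^2\ket s=\rho_s^2\,\zeta(s)$. So (\ref{eq:moment}) bounds the left side of (\ref{eq:product}) by
\[
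\E\,\ln\Big(1+\frac{(\xi-1)(\zeta-1)}{q-1}\Big).
\]
Let $\xi_*=\min\{\xi,q\}$ and $\zeta_*=\min\{\zeta,q\}$. Then
\[
\xi-1=(\xi_*-1)\max\Big\{1,\frac{\xi-1}{q-1}\Big\},
\]
and likewise for $\zeta$. By (\ref{eq:chord}) and the bound $\ln\max\{1,x\}\le x/e$ for $x\ge0$,
\[
\ln\Big(1+\frac{(\xi-1)(\zeta-1)}{q-1}\Big)\le\frac{\ln\xi_*\,\ln\zeta_*}{\ell}+\frac{(\xi-1)+(\zeta-1)}{e(q-1)}.
\]
Now $\E\ln\xi_*\le\min\{\ell,I(\tau)+c_0\}$, and similarly for $\zeta_*$. Since $I(\tau)\le\ell$, the expectation of the right side is at most $I(\tau)I(\omega)/\ell+2c_0+2/e$. This proves (\ref{eq:product}).

For general $n$, let $0\le k\le n$ and $T\subseteq[k]$. Starting from $\omega$, discard the qudits in $[k]\setminus T$, keep those in $T$, and apply $U_i$ and $\M_\tau$ to each qudit $i>k$. Call the result $\sigma^{k,T}$, and put
\[
g_k(T)=\E_UD\big(\sigma^{k,T}\,\big\|\,\pi_T\otimes\tau_E^{\otimes(n-k)}\otimes\omega_R\big).
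\]
Let $T\subseteq[k-1]$ and fix the $U_i$ with $i>k$. Apply (\ref{eq:product}) to $\sigma^{k,T\cup\{k\}}$, with everything except $A_k$ as the reference system. As $\M_\tau$ is a channel, the marginal on that system remains $\sigma^{k,T}$. The chain rule for relative entropy therefore gives
\[
g_{k-1}(T)-g_k(T)\le\lambda_0\big(g_k(T\cup\{k\})-g_k(T)\big)+\Delta(d).
\]
Iterating over $k=1,\dots,n$ proves the theorem. \qed

\subsubsection*{Proof of Proposition~\ref{prop:sharp}}

Let $\Gamma=\mathbb Z_d^2$, and let $K_x$, $x\in\Gamma^n$, be the Weyl operators. Given a distribution $\mu$ on $\Gamma^n$, let $\omega$ be the marginal on $A^nR$ of
\[
\sum_x\sqrt{\mu(x)}\,(K_x\otimes\one)\ket\Phi_{A^nQ}\ket x_R,
\]
where $\Phi$ is maximally entangled. Explicitly, $\omega=d^{-n}\sum_{x,x'}\sqrt{\mu(x)\mu(x')}\,K_xK_{x'}^\dagger\otimes\ket x\bra{x'}$. By (\ref{eq:vertex}),
\begin{equation}\label{eq:classical}
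f(T)=\ln\sum_{x,x':\ x=x'\text{ outside }T}\sqrt{\mu(x)\mu(x')}.
\end{equation}
Also $D(\omega\|\pi_{[n]}\otimes\omega_R)=H(\mu)$, since $H(A^nR)=H(Q)=n\ln d$.

For $0<p<1$, let $\N$ be the depolarizing channel that applies a Weyl operator with law $\nu=(1-p)\delta_0+p\cdot\mathrm{Unif}(\Gamma)$. Let $\M_\tau$ be its complement. Then $I(\tau)=H(\nu)\le p\ell+\ln2$, and $I(\tau)\to0$ as $p\to0$.

The marginals of $\sigma_U$ are $\tau_E^{\otimes n}$ and $\omega_R$. Its entropy equals that of $B^nQ$, and it does not depend on $U$ because $\N$ is unitarily covariant. For $U=\one$, the state of $B^nQ$ is diagonal in the Bell basis, with law $\mu*\nu^{\otimes n}$. Hence, for independent $X\sim\mu$ and $Z\sim\nu^{\otimes n}$, the left side of (\ref{eq:main}) is
\[
H(X)+H(Z)-H(X+Z)=H(X\,|\,X+Z).
\]

For the first claim, let $\mu$ be uniform on the repetition code $\{(x,\dots,x):x\in\Gamma\}$. By (\ref{eq:classical}), the right side of (\ref{eq:main}) is $\lambda^n\ell$. The noise resamples each coordinate with probability $p$. Condition on the number of resampled coordinates. If this number is $n$, then $X$ is uniform given the output. If it is $n-1$, then the output is uniform on $\Gamma^n$ and $X$ is a uniformly chosen entry of it. Therefore
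\[
H(X\,|\,X+Z)\ge p^n\ell+np^{n-1}(1-p)\Big(1-\frac{n^2}q\Big)\ln n .
\]
Fix $p$, take $n=\lfloor\ell/\ln^2\ell\rfloor$, and let $d\to\infty$. Then $n\ln n=o(\ell)$ and $\ln n\sim\ln\ell$. So (\ref{eq:main}) forces
\[
\lambda\ge p\Big(1+(1-o(1))\frac{1-p}{p}\cdot\frac{n\ln n}{\ell}\Big)^{1/n}=p+(1-p-o(1))\frac{\ln\ell}{\ell}.
\]
Thus $\Delta'(d)\ge(1-p-o(1))\ln\ln d$. Since $p$ is arbitrary, the claim follows.

For the second claim, let $n=1$, and let $\mu$ have two atoms of masses $1-t$ and $t$. Since $\nu$ has full support, $I(X;X+Z)=O(t)$, whereas $H(\mu)\ge t\ln(1/t)$. Hence $H(X|X+Z)/H(\mu)\to1$ as $t\to0$. The proposed right side is $\lambda H(\mu)$. \qed

\subsubsection*{Proof of Proposition~\ref{prop:code}}

The function $f$ vanishes on pure sets. We first show that
\begin{equation}\label{eq:small}
\Pr_{T\sim\lambda+\epsilon}\{f(T)>0\}\le\delta\qquad\Longrightarrow\qquad\E_{T\sim\lambda}f(T)\le\frac{\delta\,\ell}{4\epsilon(1-\delta)} .
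\end{equation}
Let $\phi(t)=\E_{T\sim t}f(T)$. We may assume that $\phi(\lambda)>0$. For $t\le\lambda+\epsilon$, monotonicity of $f$ and the Cauchy--Schwarz inequality give $\phi(t)^2\le\delta\E_{T\sim t}f(T)^2$.

Let $\partial_if(T)=f(T\cup\{i\})-f(T\setminus\{i\})$. It lies in $[0,\ell]$ by Lemma~\ref{lem:sam}. The Efron--Stein inequality and the Margulis--Russo formula \cite{BLM} give
\[
\frac{1-\delta}{\delta}\,\phi(t)^2\le\mathrm{Var}_{T\sim t}f\le t(1-t)\sum_i\E_{T\sim t}(\partial_if)^2\le\frac\ell4\,\phi'(t).
\]
Integrating $\phi'/\phi^2$ over $[\lambda,\lambda+\epsilon]$ proves (\ref{eq:small}).

The rest is the usual decoupling argument \cite{HHWY}. Let $\eta=\tau_E^{\otimes n}\otimes\omega_R$. The receiver holds a purification of $\sigma_U$. The state $\eta$ has a purification in which $R$ is maximally entangled with a separate system. By Uhlmann's theorem, there is a decoder with fidelity at least
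\[
\big\|\sqrt{\sigma_U}\sqrt\eta\big\|_1^2\ \ge\ e^{-D(\sigma_U\|\eta)}\ \ge\ 1-D(\sigma_U\|\eta).
\]
The $\lambda$ of the proposition is the $\lambda$ of (\ref{eq:lambda}). Average over $U$, and apply Theorem~\ref{thm:main} and (\ref{eq:small}). \qed

\subsubsection*{Proof of Corollary~\ref{cor:capacity}}

Let $\lambda_*=(1-r)/2$. In the first claim the $\lambda$ of Proposition~\ref{prop:code} is less than $\lambda_*$. So that proposition applies with a fixed $\epsilon$ and with $\delta\to0$.

For the other claims, let
\[
g(T)=D(\omega_{TR}\|\pi_T\otimes\omega_R)=|T|\ln d-H(T)+I(T;R).
\]
We show that $\E_{T\sim\lambda_*}g(T)=o(n)$. Fix $0<t<\lambda_*$. The fidelity tends to $1$ at erasure probability $t$. By data processing and continuity of conditional entropy, $\E_{T\sim t}I(T;R)=o(n)$.

Put $h(t)=\frac1{n\ln d}\E_{T\sim t}H(T)$. This function is concave by strong subadditivity, and $h(0)=0$. As $\omega$ is a pure state, $I(T;R)=H(T)+H(R)-H([n]\setminus T)$. So $h(1-t)-h(t)=r-o(1)$, and concavity gives $h(t)/t\ge(r-o(1))/(1-2t)$. The increments of $g$ lie in $[0,\ell]$. Hence
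\[
\frac1{n\ln d}\E_{T\sim\lambda_*}g(T)\le t\Big(1-\frac r{1-2t}\Big)+2(\lambda_*-t)+o(1).
\]
Letting $n\to\infty$ and then $t\uparrow\lambda_*$ proves the assertion.

Now $I(R;E^n)\le D(\sigma_U\|\tau_E^{\otimes n}\otimes\omega_R)$. For a stabilizer code, $\omega_{TR}$ is proportional to a projection and $\omega_R$ is maximally mixed, so $f=g$. The second claim follows from Theorem~\ref{thm:main}, since its hypothesis gives $\lambda\le\lambda_*$. The third follows from Theorem~\ref{thm:additive}, since its hypothesis gives $\lambda_0\le\lambda_*$. \qed

\subsubsection*{Proof of Corollary~\ref{cor:RM}}

A Reed--Muller code of rate above $1/2$ contains its dual, so $Q_n$ is defined for large $n$. A set $T$ is pure for $Q_n$ exactly when it contains the support of no nonzero word of the classical code. Reed--Muller codes achieve erasure capacity under block decoding \cite{KKMPSU}. So $T\sim t$ is pure with probability tending to $1$ for every $t<1-(1+r)/2=\lambda_*$.

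A set that is pure for $Q_n$ is also pure for $m$ copies of $Q_n$. Moreover, $I_c(\N^{\otimes m})=mI_c(\N)$. The claim for fixed $m$ is therefore the first claim of Corollary~\ref{cor:capacity}, with $d=2^m$.

By a diagonal argument, there are $t_n\uparrow\lambda_*$ and $\delta_n\to0$ such that $T\sim t_n$ is pure with probability at least $1-\delta_n$. Let $m\to\infty$ with $m\delta_n\to0$. If $I_c(\N)>r\ln2$, the $\lambda$ of Proposition~\ref{prop:code} for $\N^{\otimes m}$ tends to a limit below $\lambda_*$. Then $\epsilon=t_n-\lambda$ is eventually bounded away from zero, and the expected fidelity is $1-O(m\delta_n)$. \qed

\subsubsection*{Proof of Corollary~\ref{cor:distill}}

Purify $\rho_{AB}$ by a system $E$, and let $\tau$ be the marginal on $AE$. Then $H(A|E)_\tau=H(B)_\rho-H(AB)_\rho$.

Let $\mathcal S$ be the channel that inverts a Clifford encoder of $\C$ and measures the syndrome qudits. Its output $R$ consists of the syndrome and the logical qudits. Let $\omega$ be the Choi state of $\mathcal S$. Then $\omega_R$ is maximally mixed. The channel $\mathcal S$ annihilates every Pauli operator with nonzero syndrome, so $f(T)=0$ whenever $T$ is pure for $\C$.

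Expanding $\omega$ in matrix units gives
\[
\sigma_U=(\mathcal S\otimes\mathrm{id})\big(U^{\mathsf T}\tau^{\otimes n}\,\overline U\big).
\]
The transposes of the elements of a $2$-design also form a $2$-design. So Theorem~\ref{thm:main} and (\ref{eq:small}) apply to the state of $RE^n$ in the protocol. Its expected fidelity with $\tau_E^{\otimes n}\otimes\omega_R$ is at least $1-\frac{\delta\ln d}{2\epsilon(1-\delta)}$.

Given the syndrome, the joint state of the logical qudits, $B^n$ and $E^n$ is pure. Bob applies the isometry given by Uhlmann's theorem for that syndrome. By the Cauchy--Schwarz inequality, the average of the resulting fidelities over the syndrome is at least the fidelity of the two block-diagonal states on $RE^n$. \qed

\begin{thebibliography}{99}

\bibitem{AHO} O.~S. Abawonse, J.~H\k{a}z{\l}a and R.~O'Donnell, Generalized Samorodnitsky noisy function inequalities, with applications to error-correcting codes, \emph{Proc. STOC}, 2026.

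\bibitem{BDS} C.~H. Bennett, D.~P. DiVincenzo and J.~A. Smolin, Capacities of quantum erasure channels, \emph{Phys. Rev. Lett.} 78, 1997.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{BF} W.~Brown and O.~Fawzi, Decoupling with random quantum circuits, \emph{Comm. Math. Phys.} 340, 2015.

\bibitem{CW} P.~Colomer and A.~Winter, Decoupling by local random unitaries without simultaneous smoothing, and applications to multi-user quantum information tasks, \emph{Comm. Math. Phys.} 405, 2024.

\bibitem{DCEL} C.~Dankert, R.~Cleve, J.~Emerson and E.~Livine, Exact and approximate unitary 2-designs and their application to fidelity estimation, \emph{Phys. Rev. A} 80, 2009.

\bibitem{DW} I.~Devetak and A.~Winter, Distillation of secret key and entanglement from quantum states, \emph{Proc. R. Soc. A} 461, 2005.

\bibitem{DBWR} F.~Dupuis, M.~Berta, J.~Wullschleger and R.~Renner, One-shot decoupling, \emph{Comm. Math. Phys.} 328, 2014.

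\bibitem{HKMU} H.~Hassani, S.~Kudekar, M.~Mondelli and R.~Urbanke, A sharp Bhattacharyya entropy inequality for binary linear codes, arXiv:2612.21208, 2026.

\bibitem{HHWY} P.~Hayden, M.~Horodecki, A.~Winter and J.~Yard, A decoupling approach to the quantum capacity, \emph{Open Syst. Inf. Dyn.} 15, 2008.

\bibitem{HSS} J.~H\k{a}z{\l}a, A.~Samorodnitsky and O.~Sberlo, On codes decoding a constant fraction of errors on the BSC, \emph{Proc. STOC}, 2021.

\bibitem{HP} F.~Hiai and D.~Petz, The proper formula for relative entropy and its asymptotics in quantum probability, \emph{Comm. Math. Phys.} 143, 1991.

\bibitem{KKMPSU} S.~Kudekar, S.~Kumar, M.~Mondelli, H.~D. Pfister, E.~\c{S}a\c{s}o\u{g}lu and R.~Urbanke, Reed--Muller codes achieve capacity on erasure channels, \emph{IEEE Trans. Inform. Theory} 63, 2017.

\bibitem{KCP} S.~Kumar, R.~Calderbank and H.~D. Pfister, Reed--Muller codes achieve capacity on the quantum erasure channel, \emph{Proc. ISIT}, 2016.

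\bibitem{Rains} E.~M. Rains, Quantum weight enumerators, \emph{IEEE Trans. Inform. Theory} 44, 1998.

\bibitem{RU} A.~Rudra and S.~Uurtamo, Two theorems on list decoding, \emph{Proc. RANDOM}, 2010.

\bibitem{Sam1} A.~Samorodnitsky, An upper bound on $\ell_q$ norms of noisy functions, \emph{IEEE Trans. Inform. Theory} 66, 2020.

\bibitem{Sam2} A.~Samorodnitsky, An improved bound on $\ell_q$ norms of noisy functions, arXiv:2010.02721, 2020.

\bibitem{Tho} C.~Thommesen, The existence of binary linear concatenated codes with Reed--Solomon outer codes which asymptotically meet the Gilbert--Varshamov bound, \emph{IEEE Trans. Inform. Theory} 29, 1983.

\bibitem{Tom} M.~Tomamichel, \emph{Quantum Information Processing with Finite Resources}, Springer, 2016.

\end{thebibliography}

\end{document}
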